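# The Inversion Bias Equation as a Sharp Matrix Chernoff Bound, with Application to Random Sampling and Sub-sampled Newton

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for row sampling in randomized numerical linear algebra (RandNLA) rest on the matrix Chernoff bound, which asks for order $d\log d$ rows in dimension $d$. At this sample size, Niu, Liao, Ling and Mahoney recently described the bias of the inverse of a sampled matrix by a self-consistent equation. In this paper, we show that the same equation bounds the spectrum from below for *every* matrix, sampling distribution and sample size. The only loss is a scalar fluctuation term. For $m>d$ leverage score samples, with probability $1-\delta$,

$$\lambda_{\min}\ \ge\ \big(1-\sqrt{d/m}\big)^2-\sqrt{2h\log(2d/\delta)/m},$$

where $h\le d$ is the largest fourth moment of a one-dimensional marginal. Both terms are sharp, including their constants. The underlying trace inequality also determines, up to universal constants, the expected norm of every Gaussian series with positive semi-definite rank-one coefficients. This gives the error of leverage score sampling on each individual matrix once $m\gtrsim d\log^2d$, and so identifies which matrices need the logarithm. As an application, we extend the correction of inversion bias to $m=O(d)$ rows whenever $h\log d\ll d$.

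## 1 Introduction

Random sampling is among the simplest ways to compress a tall matrix $A\in\mathbb R^{n\times d}$. One draws $m\ll n$ rows, rescales them, and uses the sketch $SA$ in place of $A$. Regression, preconditioning and second-order optimization then require the inverse $(A^\top S^\top SA+C)^{-1}$, for a positive semi-definite (p.s.d.) regularizer $C$.

This inverse is biased even though $A^\top S^\top SA$ is not. Niu, Liao, Ling and Mahoney [19] showed that its mean is close to $(A^\top DA+C)^{-1}$, where the diagonal matrix $D$ solves

$$D_{ii}=\frac{m}{m+a_i^\top(A^\top DA+C)^{-1}a_i/\pi_i}. \tag{1}$$

Here $\pi_i$ is the probability of drawing the row $a_i^\top$. Before they can use (1), they need the sampled matrix to be invertible. They obtain this from matrix concentration, at the price of $m\gtrsim d\log d$ rows when $C=0$.

Equation (1) itself contains no logarithm. For leverage score sampling it has a solution as soon as $m>d$, and it predicts the spectrum of a Gaussian sketch. The prediction is right for some matrices, such as the list of all sign vectors. It is wrong for others, such as the identity, where sampling is a coupon collector problem. This paper bounds the error of the predicted lower edge on an arbitrary matrix, and identifies the feature of the matrix that produces the logarithm.

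### 1.1 Our Contributions

1. We prove a trace inequality in which the map behind (1) replaces the variance term of matrix concentration (Theorem 3.1). It shows that the smallest eigenvalue falls below the prediction of (1) by no more than a union bound over $2d$ fixed vectors would allow (Theorem 3.2). There is no incoherence or moment assumption and no unspecified constant.

2. We prove that $\mathbb E\|\sum_i g_iz_iz_i^\top\|\le2\sigma+\sigma_1\sqrt{2\log 2d}$, where $\sigma^2$ is the matrix variance and $\sigma_1^2$ the weak variance. We then refine this to matching upper and lower bounds (Theorem 3.5), and transfer those to random sampling (Theorem 3.6).

3. We deduce that the de-biased sampler of [19] has small inversion bias at any constant oversampling factor above one, provided $m\gtrsim h\log(dm)$ (Theorem 4.1). On quadratic objectives, sub-sampled Newton (SSN) then attains the rate of a Gaussian sketch up to a small additive error (Corollary 4.2).

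### 1.2 Related Work

**Inversion bias.** Dereziński, Liao, Dobriban and Mahoney [9] corrected the inversion bias of sub-gaussian and sparse projections, and [10] applied this to Newton's method. Sampling was treated in [19], and sampled oblique projections in [20]. Local laws for sample covariance matrices with dependent coordinates [11, 18] assume that all quadratic forms of a row concentrate. We make no such assumption.

**Matrix concentration.** Rudelson's lemma [22] and the matrix Chernoff bound [26] give deviations of order $\sigma\sqrt{\log d}$. For matrices with independent entries, Bandeira and van Handel [4] moved the logarithm onto the weak variance, and Latała, van Handel and Youssef [15] found a two-sided formula. Theorem 3.5 is the counterpart of these results for arbitrary p.s.d. rank-one coefficients.

For general Gaussian series, Bandeira, Boedihardjo and van Handel [3] showed that the weak variance cannot play this role. They bound the norm by that of a free model plus $O(\sqrt{v\sigma}\log^{3/4}d)$, where $v^2$ is the norm of the covariance of the entries. In the Gaussian model of leverage score sampling $v\ge\sigma$, so their bound does not directly remove the logarithm.

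**The smallest eigenvalue.** Oliveira [21] showed that $m\gtrsim hd$ rows suffice for a constant lower bound; see also [14, 23]. For leverage score sampling we obtain $m\gtrsim d+h\log d$. Chafaï and Tikhomirov [8] reached the Bai–Yin edge [2] asymptotically, under tail conditions on projections of every rank.

The closest result is Tropp's comparison theorem [27]. It has the same fluctuation term as Theorem 3.2 and allows summands of any rank. Its main term is the expected smallest eigenvalue of a Gaussian matrix, which remains to be estimated, and even for Wishart matrices it is informative only when $m>4d$. Our main term is deterministic and reaches the threshold $m=d$.

**Origin of the method.** The expression $Q^{-1}+\mathcal S(Q)$ below comes from Lehner's formula for the edge of a free operator [17]. Tracking a resolvent through rank-one updates is the barrier method of [5, 23], which was recast as regularized optimization in [1]. Interpolating between a random matrix and its free model is due to [3]. Our new step is to minimize a trace exponential over the matrix $Q$ and to use the stationarity equation to bound the second-order term. The passage from Poisson to fixed sample size at the cost of a factor 2 also appears in [27]. The doubly exponential blocks in Appendix C adapt an idea of [15].

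### 1.3 Notations and Organization of the Paper

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_H^2=x^\top Hx$, and $\preceq$ for the p.s.d. order. The $g_i$ are independent standard Gaussians and the $\epsilon_i$ are independent uniform signs. The letters $K,c$ denote positive universal constants that may change between occurrences, and $\asymp$ means equality up to such constants.

Section 2 introduces the sampling model and its parameters. Section 3 states the main results, Section 4 applies them to inversion bias and SSN, and Section 5 concludes. The proofs are in the appendices.

## 2 Preliminaries on Random Sampling

Let $A\ne0$, $C\succeq0$ and $H=A^\top A+C\succ0$. Let $b_i^\top$ be the rows of $A_C=AH^{-1/2}$, and put $\Sigma=A_C^\top A_C\preceq I$.

**Definition 2.1 (Random sampling).** Given probabilities $\pi_i>0$, draw $i_1,\dots,i_m$ independently from $\pi$. The sampling matrix $S$ has rows $e_{i_s}^\top/\sqrt{m\pi_{i_s}}$. We write $\hat\Sigma=A_C^\top S^\top SA_C$, so that $\mathbb E\hat\Sigma=\Sigma$.

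**Definition 2.2 (Leverage scores).** Let $\ell_i=\|b_i\|^2$, $d_{\rm eff}=\sum_i\ell_i$, $\rho_{\max}=\max_i\ell_i/(\pi_id_{\rm eff})$, and

$$\gamma=\rho_{\max}d_{\rm eff}/m .$$

Leverage score sampling is the choice $\pi_i=\ell_i/d_{\rm eff}$. For this choice $\gamma=d/m$ when $C=0$.

Leverage scores record only the lengths of the rows. The next parameters also record their directions.

**Definition 2.3 (Fourth-moment profile and sampling dimension).** For $1\le k\le d$, let

$$h_k=\min_{\operatorname{codim}E<k}\ \max_{u\in E,\ \|u\|=1}\ \sum_{i=1}^n\frac{(b_i^\top u)^4}{\pi_i},\qquad h=h_1,$$

where $E$ ranges over subspaces of $\mathbb R^d$. Let $\nu=\|\sum_i\ell_ib_ib_i^\top/\pi_i\|$. The *sampling dimension* is

$$d_\pi=\nu+\max_{1\le k\le d}h_k\log(k+1).$$

Thus $h/m$ bounds the variance of $u^\top\hat\Sigma u$ for a fixed unit vector $u$, and $h_k/m$ does so after the $k-1$ worst directions are removed. We always have $h_k\le h\le\nu\le\rho_{\max}d_{\rm eff}$. For leverage score sampling with $C=0$ we have $\nu=d$.

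**Remark 2.4 (A checkable bound on $h$).** With $\mu=\max_{i\ne j}|b_i^\top b_j|/\sqrt{\pi_i\pi_j}$, we have $h\le\max_i\ell_i^2/\pi_i+\mu$. To see this, put $c_i=b_i^\top u$ and $f=\sum_ic_i^4/\pi_i$ for a unit vector $u$. By Cauchy–Schwarz,

$$f^2\le\Big\|\sum_i\frac{c_i^3b_i}{\pi_i}\Big\|^2\le\sum_i\frac{c_i^6\ell_i}{\pi_i^2}+\mu\Big(\sum_i\frac{|c_i|^3}{\sqrt{\pi_i}}\Big)^2\le f\Big(\max_i\frac{\ell_i^2}{\pi_i}+\mu\Big).$$

The standard guarantee uses only $\gamma$.

**Lemma 2.5 (Coarse-grained bound, [26]).** If $C=0$, then $\lambda_{\min}(\hat\Sigma)\ge1-\sqrt{2\gamma\log(d/\delta)}$ with probability at least $1-\delta$.

This is vacuous for $m\le2d\log d$, whatever the matrix. It leads to the question of this paper:

> *For a given matrix, how far below the prediction of (1) can the sampled spectrum fall, and when is the logarithm really needed?*

## 3 Fine-grained Analysis of the Spectrum for Random Sampling

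All our results follow from one inequality.

**Theorem 3.1 (Trace inequality).** *Let $x_1,\dots,x_m$ be independent copies of a random vector $x\in\mathbb R^d$ with finitely many values. Let $V$ be a symmetric matrix with*

$$m\,\mathbb E\big[(x^\top u)^2(x^\top w)^2\big]\le\|u\|^2\,w^\top Vw\quad\text{for all }u,w\in\mathbb R^d,$$

*and put $\mathcal R(Q)=m\,\mathbb E\big[xx^\top/(1+x^\top Qx)\big]$. Then for every symmetric $B$ and every $Q\succ0$,*

$$\mathbb E\operatorname{tr}\exp\Big(B-\sum_{s=1}^mx_sx_s^\top\Big)\le2\operatorname{tr}\exp\Big(B+Q^{-1}-\mathcal R(Q)+\tfrac12V\Big). \tag{2}$$

*In particular, if $m\,\mathbb E(x^\top u)^4\le v$ for all unit $u$, then for all $t>0$,*

$$\Pr\Big(\sum_{s=1}^mx_sx_s^\top\not\succeq\mathcal R(Q)-Q^{-1}-tI\Big)\le2d\,e^{-t^2/(2v)}. \tag{3}$$

*Heuristic derivation.* The full proof is in Appendix B. Reveal the rows one at a time. When a fraction $\kappa$ of them remains, replace their contribution to the exponent by $Q^{-1}-\kappa\mathcal R(Q)+\kappa V/2$, and choose $Q$ to minimize the trace exponential.

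A new row $x$ is a large perturbation of the exponent. It can be cancelled exactly by changing $Q^{-1}$ to $Q^{-1}+xx^\top$. What is left is the change in $\mathcal R(Q)$, which is spread over many directions and has norm at most $v\|Qx\|^2$. We have no bound on $\|Q\|$. However, minimality of $Q$ forces the relevant weighted average of $\kappa\|Qx\|^2$ to be at most one, so the second-order cost is at most $v/2$.

Taking $x=b_i/\sqrt{m\pi_i}$ with probability $\pi_i$ gives the following.

**Theorem 3.2 (Sharp Chernoff bound for random sampling).** *For any $A,C,\pi,m$ and any $Q\succ0$, let $D$ be diagonal with $D_{ii}=m/(m+b_i^\top Qb_i/\pi_i)$. With probability at least $1-\delta$,*

$$\hat\Sigma\ \succeq\ A_C^\top DA_C-Q^{-1}-tI,\qquad t=\sqrt{2h\log(2d/\delta)/m}.$$

*In particular, suppose that (1), with $C$ replaced by $C-\lambda H$, has a solution with $A^\top DA+C-\lambda H\succ0$. Then $A^\top S^\top SA+C\succeq(\lambda-t)H$ with probability at least $1-\delta$.*

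A scalar $Q$ already gives the Marchenko–Pastur edge.

**Corollary 3.3 (Smallest eigenvalue).** *If $C=0$ and $\gamma<1$, then with probability at least $1-\delta$,*

$$\lambda_{\min}(\hat\Sigma)\ge(1-\sqrt\gamma)^2-\sqrt{2h\log(2d/\delta)/m}.$$

**Remark 3.4 (Both terms are sharp).** Consider leverage score sampling.

1. If the rows of $A$ are all the vectors in $\{\pm1\}^d$, then $h\le3$. As $d\to\infty$ with $d/m$ fixed, the bound tends to the Bai–Yin limit [2].
2. If $A=I_d$, then $h=d$. Letting $m\to\infty$ and then $d\to\infty$, the central limit theorem gives $1-\lambda_{\min}(\hat\Sigma)\sim\sqrt{2d\log d/m}$. This matches the second term.

Theorem 3.1 has a Gaussian limit. For vectors $z_1,\dots,z_n\in\mathbb R^d$, define

$$\mathcal S(Q)=\sum_i(z_i^\top Qz_i)z_iz_i^\top,\qquad\sigma^2=\|\mathcal S(I)\|,\qquad\sigma_k^2=\min_{\operatorname{codim}E<k}\ \max_{u\in E,\,\|u\|=1}\sum_i(z_i^\top u)^4,$$

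$$\Gamma=\sigma+\max_{1\le k\le d}\sigma_k\sqrt{\log(k+1)}. \tag{4}$$

**Theorem 3.5 (Norm of a rank-one Gaussian series).** *Let $Z=\sum_ig_iz_iz_i^\top$.*

1. *For every symmetric $B$,*
$$\mathbb E\lambda_{\max}(B+Z)\le\inf_{Q\succ0}\lambda_{\max}\big(B+Q^{-1}+\mathcal S(Q)\big)+\sigma_1\sqrt{2\log d}.$$
*Moreover, $\mathbb E\|Z\|\le2\sigma+\sigma_1\sqrt{2\log 2d}$.*

2. *We have $c\,\Gamma\le\mathbb E\|Z\|\le133\,\Gamma$.*

By Lehner's formula [17], the infimum in part 1 is the upper edge of the free model of $B+Z$. So, for these series, the free prediction is exceeded by at most $\sigma_1\sqrt{2\log d}$ in expectation.

Part 2 transfers to sampling as follows.

**Theorem 3.6 (Error of random sampling on each matrix).** *For any $A,C,\pi,m$,*

$$\mathbb E\lambda_{\max}(\Sigma-\hat\Sigma)\le K\sqrt{d_\pi/m}. \tag{5}$$

*With $r=\gamma\log(2d)+m^{-1/2}$, we also have*

$$\mathbb E\|\hat\Sigma-\Sigma\|+r\ \asymp\ \sqrt{d_\pi/m}+r. \tag{6}$$

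*In particular, for leverage score sampling with $C=0$, $d\ge K$ and $m\ge Kd\log^2d$,*

$$\mathbb E\|\hat\Sigma-I\|\ \asymp\ \sqrt{\frac{d+\max_kh_k\log(k+1)}{m}}.$$

In this regime the oversampling factor of a matrix is of order $d_\pi/d$. It is of order $\log d$ exactly when $h_k$ is of order $d$ for some $k\ge d^{\Omega(1)}$.

**Remark 3.7 (Intermediate factors occur).** Let $A$ be block diagonal with $d/p$ blocks, each listing $\{\pm1\}^p$, and take leverage score sampling with $C=0$. If $u$ has blocks $u_{(j)}$, the sum in Definition 2.3 lies between one and three times $(d/p)\sum_j\|u_{(j)}\|^4$. Hence $h\le3d/p$.

A subspace of dimension above $d/2$ contains a unit vector with a coordinate of square at least $1/2$. Hence $h_{\lceil d/2\rceil}\ge d/(4p)$, and $d_\pi\asymp d+(d/p)\log d$.

## 4 Application to Inversion Bias and De-biased Sub-sampled Newton

Suppose $\gamma<1$. The de-biased sampling matrix $\check S$ of [19] has rows $e_{i_s}^\top/\sqrt{m\pi_{i_s}-\ell_{i_s}}$. Put

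$$\check H=A^\top\check S^\top\check SA+C,\qquad M=H^{-1/2}\check HH^{-1/2}.$$

We write $\mathbb E_\zeta$ for expectation conditioned on an event $\zeta$.

**Theorem 4.1 (Inversion bias at constant oversampling).** *Let $\tau\in(0,1)$, $\gamma\le1-\tau$, and $m\ge\max\{32/\tau,\ 768\,\tau^{-4}h\log(2dm)\}$. Then the event $\zeta=\{\check H\succeq\tau H/16\}$ has probability at least $1-m^{-6}$, and*

$$\|\mathbb E_\zeta M^{-1}-I\|\le K_\tau\varepsilon,\qquad\|\mathbb E_\zeta M^{-2}\|\le\frac1{1-\gamma}+K_\tau\varepsilon,\qquad\varepsilon=\gamma\sqrt{\frac hm}+\frac1m,$$

*where $K_\tau$ depends only on $\tau$.*

Since $h\le\gamma m$, the bias is always $O(\gamma^{3/2}+1/m)$. This is the rate of [19] without its factor $\log n/\log\log n$, apart from the term $1/m$. That term is necessary: for $d=1$, $C=0$ and leverage score sampling, $M^{-1}=1-1/m$ identically.

When $h=O(1)$ and $C=0$, the theorem applies to $m=1.01\,d$ leverage score samples for large $d$, and gives a bias of $O(d^{-1/2})$.

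**Corollary 4.2 (Convergence of de-biased SSN).** *Under the assumptions of Theorem 4.1, let $F$ be quadratic with Hessian $H$ and minimizer $\beta^*$. Iterate $\beta_{t+1}=\beta_t-(1-\gamma)\check H_t^{-1}\nabla F(\beta_t)$, with independent copies $\check H_t$ of $\check H$. There is an event $\zeta$ of probability at least $1-Tm^{-6}$ such that*

$$\mathbb E_\zeta\|\beta_T-\beta^*\|_H^2\le(\gamma+3K_\tau\varepsilon)^T\,\|\beta_0-\beta^*\|_H^2 .$$

For leverage score sampling with $C=0$, the leading term is the rate $d/m$ of the Gaussian Newton sketch [10].

## 5 Conclusions and Perspectives

The self-consistent equation for inversion bias gives a rigorous lower bound on the sampled spectrum of any matrix, up to a fluctuation term measured on single vectors. The same inequality shows that the logarithmic oversampling of row sampling is governed by the profile $(h_k)$.

Three questions remain open. First, (6) does not determine the error when $m\ll d\log^2d$, where non-Gaussian tails can matter. Second, the $h_k$ are defined through $2\to4$ norms, and we give no efficient algorithm for them beyond Remark 2.4. Third, our proof uses rank one in an essential way, and it would be useful to know the correct dependence on the rank for block sampling.

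---

# Supplementary Material

Appendix A lists standard tools. Appendix B proves the trace inequality and its direct consequences. Appendices C, D and E prove Theorems 3.5, 3.6 and 4.1.

## A Useful Lemmas

**Lemma A.1 (Trace exponential, [6, 12, 25]).** For symmetric $X,Y$, the derivative of $\operatorname{tr}e^X$ in direction $Y$ is $\operatorname{tr}(e^XY)$. If $X\preceq Y$, then $\operatorname{tr}e^X\le\operatorname{tr}e^Y$. Also $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ (Golden–Thompson).

**Lemma A.2 (Sherman–Morrison).** For $Q\succ0$, we have $(Q^{-1}+xx^\top)^{-1}=Q-Qxx^\top Q/(1+x^\top Qx)$.

**Lemma A.3 (Rademacher averages, [16]).**

1. For independent integrable $X_i$ in a normed space, $\mathbb E\|\sum(X_i-\mathbb EX_i)\|\le2\,\mathbb E\|\sum\epsilon_iX_i\|$ and $\mathbb E\|\sum\epsilon_i(X_i-\mathbb EX_i)\|\le2\,\mathbb E\|\sum(X_i-\mathbb EX_i)\|$.
2. For fixed $X_i$, we have $\mathbb E\|\sum\epsilon_iX_i\|\le\sqrt{\pi/2}\,\mathbb E\|\sum g_iX_i\|$. In a Euclidean space, $\mathbb E\|\sum\epsilon_iX_i\|\ge c(\sum\|X_i\|^2)^{1/2}$.
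3. If each $\phi_i$ is $L$-Lipschitz with $\phi_i(0)=0$, and $T\subset\mathbb R^n$ is bounded, then $\mathbb E\sup_{t\in T}|\sum\epsilon_i\phi_i(t_i)|\le2L\,\mathbb E\sup_{t\in T}|\sum\epsilon_it_i|$.

**Lemma A.4 (Sudakov minoration, [24]).** Let $f_1,\dots,f_N\in\mathbb R^n$ have pairwise distances at least $a$. Then $\mathbb E\max_j\sum_ig_if_{j,i}\ge ca\sqrt{\log N}$. If also $\|f_j\|_\infty\le b$ for all $j$, then $\mathbb E\max_j\sum_i\epsilon_if_{j,i}\ge c\min\{a\sqrt{\log N},a^2/b\}$.

**Lemma A.5 (Efron–Stein, [7]).** Let $f$ be a function of independent variables, and let $f_s$ not depend on the $s$-th one. Then $\operatorname{Var}f\le\sum_s\mathbb E(f-f_s)^2$.

## B Proof of Theorem 3.1 and Its Consequences

### B.1 Poisson sampling

**Proposition B.1.** *Let $v_1,\dots,v_n\in\mathbb R^d$, and let $N_i$ be independent Poisson variables with means $\lambda_i$. Suppose that*

$$\sum_i\lambda_i(v_i^\top u)^2(v_i^\top w)^2\le\|u\|^2\,w^\top Vw\quad\text{for all }u,w. \tag{7}$$

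*Put $\mathcal R(Q)=\sum_i\lambda_iv_iv_i^\top/(1+v_i^\top Qv_i)$. Then for every symmetric $B_0$ and every $Q_0\succ0$,*

$$\mathbb E\operatorname{tr}\exp\Big(B_0-\sum_iN_iv_iv_i^\top\Big)\le\operatorname{tr}\exp\big(B_0+Q_0^{-1}-\mathcal R(Q_0)+\tfrac12V\big).$$

*Proof.* Note that (7) implies $V\succeq0$. Fix $\eta>0$. For $\kappa\in[0,1]$ and symmetric $B$, define

$$\Phi(\kappa,B)=\min_{Q\succ0}\Big\{\operatorname{tr}\exp\big(B+Q^{-1}-\kappa\mathcal R(Q)+\tfrac\kappa2V\big)+\eta\operatorname{tr}Q\Big\}.$$

We have $0\preceq\mathcal R(Q)\preceq\sum_i\lambda_iv_iv_i^\top$. The objective therefore tends to infinity as $\|Q\|+\|Q^{-1}\|\to\infty$, and the minimum is attained.

**Step 1: stationarity.** Fix $\kappa$, $B$ and a minimizer $Q$. Let $G$ be the exponent at $Q$, and put $P=e^G$ and $q_i=v_i^\top Qv_i$. The derivative of $\mathcal R$ at $Q$ is $-\mathcal T$, where

$$\mathcal T(Y)=\sum_j\lambda_j\frac{v_j^\top Yv_j}{(1+q_j)^2}\,v_jv_j^\top .$$

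The map $\mathcal T$ preserves the p.s.d. cone and is self-adjoint for the trace inner product. Setting the gradient of the objective to zero gives

$$Q^{-1}PQ^{-1}=\kappa\mathcal T(P)+\eta I. \tag{8}$$

**Step 2: arrival of one row.** To bound $\Phi(\kappa,B-v_iv_i^\top)$, use the test point

$$(Q^{-1}+v_iv_i^\top)^{-1}=Q-J_i,\qquad J_i=\frac{Qv_iv_i^\top Q}{1+q_i}.$$

The two terms $v_iv_i^\top$ in the exponent cancel. Convexity of $q\mapsto1/(1+q)$ gives $\mathcal R(Q-J_i)\succeq\mathcal R(Q)+\mathcal T(J_i)$. So the new exponent is at most $G-U_i$, where $U_i=\kappa\mathcal T(J_i)\succeq0$.

We have $e^{-U_i}\preceq I-U_i+\frac12\|U_i\|U_i$. Hence, by Lemma A.1,

$$\Phi(\kappa,B-v_iv_i^\top)-\Phi(\kappa,B)\le-\operatorname{tr}(PU_i)-\eta\operatorname{tr}J_i+\tfrac12\|U_i\|\operatorname{tr}(PU_i). \tag{9}$$

By self-adjointness of $\mathcal T$ and (8),

$$\operatorname{tr}(PU_i)+\eta\operatorname{tr}J_i=\operatorname{tr}(J_iQ^{-1}PQ^{-1})=\frac{v_i^\top Pv_i}{1+q_i}. \tag{10}$$

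Condition (7), with $w=Qv_i$, gives $\|U_i\|\le\kappa\,v_i^\top QVQv_i/(1+q_i)$. Combining this with (10), and then using (8) again, we obtain

$$\sum_i\lambda_i\|U_i\|\operatorname{tr}(PU_i)\le\kappa\sum_i\lambda_i\frac{(v_i^\top QVQv_i)(v_i^\top Pv_i)}{(1+q_i)^2}=\kappa\operatorname{tr}\big(VQ\,\mathcal T(P)\,Q\big)\le\operatorname{tr}(VP).$$

Summing (9) with weights $\lambda_i$ therefore gives

$$\sum_i\lambda_i\big[\Phi(\kappa,B-v_iv_i^\top)-\Phi(\kappa,B)\big]\le-\operatorname{tr}\big[P(\mathcal R(Q)-\tfrac12V)\big]. \tag{11}$$

**Step 3: passage of time.** From now on restrict to $B\preceq B_0$. Testing at $Q=I$ shows that $\Phi(\kappa,B)$, and hence $\operatorname{tr}P$, is bounded uniformly in $\kappa$ and $B$. The matrix $\mathcal R(Q)-V/2$ is also uniformly bounded. All $O(\cdot)$ terms below are uniform in $\kappa$ and $B$.

Keep $Q$ as the test point and apply Golden–Thompson. Whenever $\kappa-\Delta\in[0,1]$,

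$$\Phi(\kappa-\Delta,B)\le\Phi(\kappa,B)+\Delta\operatorname{tr}\big[P(\mathcal R(Q)-\tfrac12V)\big]+O(\Delta^2). \tag{12}$$

This holds for both signs of $\Delta$, so $\Phi$ is uniformly Lipschitz in $\kappa$.

**Step 4: conclusion.** Let $X_t=\sum_iN_i(t)v_iv_i^\top$, where the $N_i(t)$ are independent Poisson processes with rates $\lambda_i$. In time $\Delta>0$, exactly one arrival, of type $i$, occurs with probability $\lambda_i\Delta+O(\Delta^2)$. Two or more arrivals occur with probability $O(\Delta^2)$. Since $\Phi$ is bounded and Lipschitz in $\kappa$,

$$\mathbb E\,\Phi(\kappa-\Delta,B-X_\Delta)=\Phi(\kappa-\Delta,B)+\Delta\sum_i\lambda_i\big[\Phi(\kappa,B-v_iv_i^\top)-\Phi(\kappa,B)\big]+O(\Delta^2).$$

By (11) and (12), the right side is at most $\Phi(\kappa,B)+O(\Delta^2)$. Apply this conditionally on consecutive intervals of length $\Delta=1/N$, and let $N\to\infty$. We get

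$$\mathbb E\,\Phi(0,B_0-X_1)\le\Phi(1,B_0).$$

The left side is at least $\mathbb E\operatorname{tr}e^{B_0-X_1}$. Bound the right side by testing at $Q_0$, and let $\eta\to0$. ∎

### B.2 Proof of Theorem 3.1

Let $N$ be Poisson with mean $m$, independent of an infinite sequence of copies $x_s$ of $x$. The matrix $\sum_{s\le N}x_sx_s^\top$ is the one in Proposition B.1, where the $v_i$ are the values of $x$ and $\lambda_i=m\Pr(x=v_i)$.

On the event $\{N\le m\}$, this matrix is at most $\sum_{s\le m}x_sx_s^\top$. The event has probability at least $1/2$, because the integer $m$ is a median of $N$ [13], and it is independent of the $x_s$. This proves (2).

For (3), let $\theta>0$. Apply (2) to $\sqrt\theta\,x$, with $Q/\theta$ in place of $Q$ and $B=\theta(\mathcal R(Q)-Q^{-1})$. By Cauchy–Schwarz we may take $V=\theta^2vI$. Writing $Y=\mathcal R(Q)-Q^{-1}-\sum_sx_sx_s^\top$, we get

$$\mathbb E\operatorname{tr}e^{\theta Y}\le2d\,e^{\theta^2v/2}.$$

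Markov's inequality with $\theta=t/v$ gives (3). ∎

### B.3 Proof of Theorem 3.2 and Corollary 3.3

For $x=b_i/\sqrt{m\pi_i}$ we have $\mathcal R(Q)=A_C^\top DA_C$ and may take $v=h/m$. So (3) gives the first claim of Theorem 3.2. For the second, take $Q^{-1}=H^{-1/2}(A^\top DA+C)H^{-1/2}-\lambda I$.

For Corollary 3.3, take $Q=qI$ with $q=1/(\sqrt\gamma-\gamma)$. Then $D_{ii}\ge1/(1+q\gamma)=1-\sqrt\gamma$. Since $\Sigma=I$, we get $A_C^\top DA_C-Q^{-1}\succeq(1-\sqrt\gamma)^2I$. ∎

## C Proof of Theorem 3.5

### C.1 The Gaussian trace inequality and part 1

Suppose $\sum_i(z_i^\top u)^2(z_i^\top w)^2\le\|u\|^2w^\top Vw$ for all $u,w$. Apply Proposition B.1 with

$$v_i=L^{-1/4}z_i,\qquad\lambda_i=L,\qquad B_0=B+\sqrt L\sum_iz_iz_i^\top .$$

Since $1/(1+q)\ge1-q$, we have $\mathcal R(Q)\succeq\sqrt L\sum_iz_iz_i^\top-\mathcal S(Q)$. As $L\to\infty$, the variables $(L-N_i)/\sqrt L$ converge in law to the $g_i$. Fatou's lemma gives

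$$\mathbb E\operatorname{tr}e^{B+Z}\le\operatorname{tr}\exp\big(B+Q^{-1}+\mathcal S(Q)+\tfrac12V\big). \tag{13}$$

Now replace $(z_i,B,Q)$ by $(\sqrt\theta z_i,\theta B,Q/\theta)$ and take $V=\theta^2\sigma_1^2I$. Jensen's inequality gives

$$\mathbb E\lambda_{\max}(B+Z)\le\lambda_{\max}\big(B+Q^{-1}+\mathcal S(Q)\big)+\frac{\log d}\theta+\frac{\theta\sigma_1^2}2 .$$

Optimizing over $\theta$ and $Q$ proves the first claim. For the norm, take $B=0$ and $Q=I/\sigma$, and use $e^{\theta\|Z\|}\le\operatorname{tr}e^{\theta Z}+\operatorname{tr}e^{-\theta Z}$. ∎

### C.2 The upper bound in part 2

Rescale so that $\Gamma=1$. Define the bilinear map $T(u,w)=\big((z_i^\top u)(z_i^\top w)\big)_i$. Then $\|T(u,w)\|^2=u^\top\mathcal S(ww^\top)u$. We construct a matrix $W\succeq2I$ such that

$$\operatorname{tr}e^{-2W}\le\tfrac12,\qquad\|T(W^{1/2}u,w)\|\le16\|u\|\|w\|\quad\text{for all }u,w. \tag{14}$$

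**Step 1: an increasing sequence of subspaces.** Let $E_0=\{0\}$. Given $E_j$, with orthogonal projector $\Pi_j$ and dimension $n_j$, put $E_{j+1}=E_j+F_j+L_j$, with the following choices.

- $F_j$ is spanned by the eigenvectors of $\mathcal S(\Pi_j)$ with eigenvalue above $4^{-j}$. Since $\operatorname{tr}\mathcal S(\Pi_j)=\operatorname{tr}(\Pi_j\mathcal S(I))\le n_j$, we have $\dim F_j\le4^jn_j$.
- $L_j$ has dimension at most $e^{2^j}$, and $\sum_i(z_i^\top u)^4\le2^{-j}$ for all unit $u\perp L_j$. It exists because $\sigma_k^2\le1/\log(k+1)\le2^{-j}$ for $k=\lfloor e^{2^j}\rfloor$. If this $k$ exceeds $d$, we take $L_j=\mathbb R^d$.

We have $n_j\le e^{2^j}$. Indeed $n_1\le e$, and for $j\ge1$ induction gives $n_{j+1}\le(2+4^j)e^{2^j}\le e^{2^{j+1}}$. Eventually $E_j=\mathbb R^d$.

Put $\Delta_j=\Pi_j-\Pi_{j-1}$ and $W=\sum_{j\ge1}2^j\Delta_j$. Then $\operatorname{tr}e^{-2W}\le\sum_{j\ge1}e^{-2^j}\le1/2$.

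**Step 2: the bilinear bound.** Let $t_{jl}$ be the supremum of $\|T(u,w)\|$ over $u\in\operatorname{ran}\Delta_j$ and $w\in\operatorname{ran}\Delta_l$ of norm at most one.

If $l\le j-2$, then $w\in E_{j-2}$ and $u\perp F_{j-2}$. Hence $\|T(u,w)\|^2\le u^\top\mathcal S(\Pi_{j-2})u\le4^{-(j-2)}$. By symmetry,

$$t_{jl}\le4\cdot2^{-\max(j,l)}\qquad\text{if }|j-l|\ge2.$$

If $|j-l|\le1$ and $j\ge3$, then both $u$ and $w$ are orthogonal to $L_{j-3}\subseteq E_{j-2}$. Cauchy–Schwarz gives $t_{jl}\le2^{-(j-3)/2}$. This bound also holds for $j\le2$, because $t_{jl}\le\sigma\le1$.

Consider the matrix with entries $2^{j/2}t_{jl}$. Its tridiagonal part has norm at most $3\cdot2^{3/2}$. The rest has Frobenius norm at most $4\big(\sum_{j,l\ge1}2^{-\max(j,l)}\big)^{1/2}=4\sqrt3$. So its norm is below 16. Since

$$\|T(W^{1/2}u,w)\|\le\sum_{j,l}2^{j/2}t_{jl}\|\Delta_ju\|\|\Delta_lw\|,$$

this proves (14).

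**Step 3: the tail bound.** Apply (13) to the vectors $W^{1/2}z_i$, with $Q=W^{-1}$ and $B=-\lambda W$. By (14) we may take $V=256W$. The term $\mathcal S(Q)$ becomes $W^{1/2}\mathcal S(I)W^{1/2}\preceq W$. For $\lambda=132+t$ with $t\ge0$, we obtain

$$\mathbb E\operatorname{tr}\exp\big(W^{1/2}(Z-\lambda I)W^{1/2}\big)\le\operatorname{tr}e^{-(2+t)W}\le\tfrac12e^{-2t}.$$

If $\lambda_{\max}(Z)\ge\lambda$, the exponent on the left has a nonnegative eigenvalue, so the trace is at least one. Since $-Z$ has the law of $Z$, it follows that $\Pr(\|Z\|\ge132+t)\le e^{-2t}$. Hence $\mathbb E\|Z\|\le133$. ∎

### C.3 The lower bound in part 2

We prove at the same time a version for signs, which is used in Appendix D:

$$\Gamma\le K\Big(\mathbb E\Big\|\sum_i\epsilon_iz_iz_i^\top\Big\|+\max_i\|z_i\|^2\log 2d\Big). \tag{15}$$

Let $u$ be a unit top eigenvector of $\mathcal S(I)$. Lemma A.3(2), applied to the vectors $(z_i^\top u)z_i$, shows that both the Gaussian and the Rademacher average are at least $c\sigma$.

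Fix $k$ with $\sigma_k>0$. By the definition of $\sigma_k$, we can choose orthonormal $u_1,\dots,u_k$ one after another so that the vectors $f_j=((z_i^\top u_j)^2)_i$ satisfy $\|f_j\|\ge\sigma_k$. These vectors are nonnegative, and

$$\sum_{l}f_j^\top f_l\le\sum_i(z_i^\top u_j)^2\|z_i\|^2\le\sigma^2 .$$

So for each $j$, at most $2\sigma^2/\sigma_k^2$ indices $l$, including $j$ itself, have $f_j^\top f_l\ge\sigma_k^2/2$. A greedy selection yields $N\ge k\sigma_k^2/(2\sigma^2)$ of the $f_j$ at pairwise distance at least $\sigma_k$. Since $k+1\le4N\sigma^2/\sigma_k^2$ and $\log y\le y$,

$$\sigma_k\sqrt{\log(k+1)}\le\sigma_k\sqrt{\log N}+2\sigma .$$

We have $u_j^\top Zu_j=\sum_ig_if_{j,i}$. Lemma A.4 therefore gives $\sigma_k\sqrt{\log N}\le K\,\mathbb E\|Z\|$, which proves the lower bound.

For (15), let $R$ be the Rademacher average and $b=\max_i\|z_i\|^2$. By Lemma A.4, either $\sigma_k\sqrt{\log N}\le KR$ or $\sigma_k^2\le KRb$. In the second case $\sigma_k\sqrt{\log N}\le K(R+b\log d)$. This proves (15). ∎

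## D Proof of Theorem 3.6

Let $x_s=b_{i_s}/\sqrt{m\pi_{i_s}}$, so that $\|x_s\|^2\le\gamma$. Put $z_i=(m\pi_i)^{-1/4}b_i$. For these vectors $\sigma^2=\nu/m$ and $\sigma_k^2=h_k/m$. Hence $\sqrt{d_\pi/m}\le\Gamma\le\sqrt{2d_\pi/m}$.

**Proof of (5).** We have $\mathcal R(Q)\succeq\Sigma-\mathcal S(Q)$. So (2) implies (13) with $\Sigma-\hat\Sigma$ in place of $Z$ and an extra factor 2. The same is true after any linear map is applied to all the vectors. Step 3 of Appendix C.2 then gives

$$\Pr\big(\lambda_{\max}(\Sigma-\hat\Sigma)\ge(132+t)\Gamma\big)\le e^{-2t},$$

and (5) follows.

**Proof of (6).** Let $R=\mathbb E\|\sum_s\epsilon_sx_sx_s^\top\|$ and $a=\gamma\log2d$. Let $\hat\sigma,\hat\sigma_k,\hat\Gamma$ be the quantities (4) for the sampled vectors $x_1,\dots,x_m$. Define

$$\omega_1=\sup_{\|u\|=1}\Big|\sum_s(x_s^\top u)^4-m\,\mathbb E(x^\top u)^4\Big|,$$

$$\omega_2=\sup_{\|u\|=1}\Big|\sum_s\|x_s\|^2(x_s^\top u)^2-m\,\mathbb E\big[\|x\|^2(x^\top u)^2\big]\Big| .$$

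The maps $t\mapsto t^2$ and $t\mapsto\|x_s\|^2t$ are $2\gamma$-Lipschitz on $[0,\gamma]$. Lemma A.3(1) and (3), applied with $t_s=(x_s^\top u)^2$, give $\mathbb E\omega_1\le8\gamma R$ and $\mathbb E\omega_2\le8\gamma R$.

From the definitions, $|\hat\sigma_k^2-\sigma_k^2|\le\omega_1$ for all $k$, and $|\hat\sigma^2-\sigma^2|\le\omega_2$. Hence

$$\mathbb E|\hat\Gamma-\Gamma|\le K\sqrt{aR}. \tag{16}$$

Condition on the sample. Lemma A.3(2) and Theorem 3.5 give $R\le K\,\mathbb E\hat\Gamma$, and (15) gives $\mathbb E\hat\Gamma\le K(R+a)$. Together with (16),

$$R\le K\Gamma+K\sqrt{aR},\qquad\Gamma\le K(R+a).$$

Therefore $R+a\asymp\Gamma+a$. Finally, Lemma A.3(1) and $\|\Sigma\|\le1$ give

$$\tfrac12\,\mathbb E\|\hat\Sigma-\Sigma\|\le R\le2\,\mathbb E\|\hat\Sigma-\Sigma\|+m^{-1/2}.$$

This proves (6).

For the last claim of the theorem, we have $\gamma=d/m$ and $d_\pi\ge d$. For $K$ large, $r$ is an arbitrarily small multiple of $\sqrt{d_\pi/m}$ and can be absorbed. ∎

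## E Proof of Theorem 4.1 and Corollary 4.2

In this appendix, $O(\cdot)$ hides constants that depend only on $\tau$, and refers to the spectral norm for matrices. Put

$$y_s=\frac{b_{i_s}}{\sqrt{m\pi_{i_s}}},\qquad x_s=\frac{y_s}{\sqrt{1-\|y_s\|^2}},\qquad C_A=I-\Sigma .$$

Then $M=C_A+\sum_sx_sx_s^\top$, and for unit $u$,

$$\|x\|^2\le\gamma/\tau,\qquad m\,\mathbb Exx^\top\preceq I/\tau,\qquad m\,\mathbb E(x^\top u)^4\le h/(\tau^2m). \tag{17}$$

Moreover,

$$\mathcal R(Q)=m\,\mathbb E\,\frac{yy^\top}{1+y^\top(Q-I)y}. \tag{18}$$

**Step 1: invertibility.** By (18), $\mathcal R(2I)\succeq\Sigma/(2-\tau)$. Apply (3) to the first $m-2$ samples, with $Q=2I$ and $t=\tau/8$. Except with probability $2d\exp(-\tau^4m/(128h))\le m^{-6}$,

$$C_A+\sum_{s\le m-2}x_sx_s^\top\succeq\Big(\frac1{2-\tau}-\frac2m-\frac12-\frac\tau8\Big)I\succeq\frac\tau{16}I .$$

This proves the bound on $\Pr(\zeta)$.

Let $G_k=(C_A+I/m+\sum_{s\le k}x_sx_s^\top)^{-1}$. We always have $\|G_k\|\le m$. Hence $\mathbb E\|G_k\|^6=O(1)$ for $k\ge m-2$.

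**Step 2: leave-one-out estimates.** By Lemma A.2,

$$G_{k-1}-G_k=J,\qquad G_{k-1}^2-G_k^2=G_{k-1}J+JG_{k-1}-J^2,\qquad J=\frac{G_{k-1}x_kx_k^\top G_{k-1}}{1+x_k^\top G_{k-1}x_k}.$$

Also $J^2\preceq\|G_{k-1}\|J$. Write $G=G_{m-1}$, $\bar G=\mathbb EG$ and $Y=\mathbb EG^2$. Taking $k=m$ and using (17) gives

$$\mathbb EG_m=\bar G+O(1/m),\qquad\mathbb EG_m^2=Y+O(1/m).$$

Taking $k=m-1$ and using (17) with Lemma A.5 gives, for unit $u$,

$$\operatorname{Var}(u^\top Gu)+\operatorname{Var}(u^\top G^2u)=O(h/m). \tag{19}$$

Let $x=x_m$. Let the matrix $N$ and the scalar function $\psi(\cdot)$ depend only on $x_1,\dots,x_{m-1}$. Suppose $\mathbb E\psi(z)^2\le\beta^2$ for every possible value $z$ of $x$. For unit $u,w$, apply Cauchy–Schwarz to the product of $u^\top Nx$ and $\psi(x)x^\top w$. This gives

$$\big\|m\,\mathbb E[\psi(x)Nxx^\top]\big\|\le\tau^{-1}\beta\,(\mathbb E\|N\|^2)^{1/2}. \tag{20}$$

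**Step 3: the first moment.** Exchangeability and Lemma A.2 give

$$I=\mathbb E[G_m](C_A+I/m)+m\,\mathbb E\,\frac{Gxx^\top}{1+x^\top Gx}.$$

By (17), (19) and (20), we may replace $x^\top Gx$ by $x^\top\bar Gx$ at a cost $O(\gamma\sqrt{h/m})$. Thus $I=\bar G\,(C_A+\mathcal R(\bar G))+O(\varepsilon)$.

Let $\alpha=\|\bar G-I\|$, which is $O(1)$. At $Q=\bar G$, the denominators in (18) lie in $[1-\gamma\min(\alpha,1),\,1+\gamma\alpha]$. Since $C_A+\Sigma=I$,

$$\|(C_A+\mathcal R(\bar G))^{-1}-I\|\le\gamma\alpha .$$

Hence $\alpha\le\gamma\alpha+O(\varepsilon)$, and so $\alpha=O(\varepsilon)$.

**Step 4: the second moment.** Two applications of Lemma A.2 give

$$\mathbb EG_m=\mathbb E[G_m^2](C_A+I/m)+m\,\mathbb E\,\frac{G^2xx^\top}{1+x^\top Gx}-m\,\mathbb E\,\frac{(x^\top G^2x)\,Gxx^\top}{(1+x^\top Gx)^2}.$$

By (19), (20) and Step 3, we may replace $x^\top Gx$ by $\|x\|^2$ and $x^\top G^2x$ by $x^\top Yx$, at a cost $O(\varepsilon)$. Using $\bar G=I+O(\varepsilon)$, we obtain

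$$Y=I+m\,\mathbb E[(y^\top Yy)yy^\top]+O(\varepsilon).$$

The middle term has norm at most $\gamma\|Y\|$. Hence $\|Y\|\le1/(1-\gamma)+O(\varepsilon)$.

**Step 5: conditioning.** For $j=1,2$, we have $M^{-j}=G_m^j+O(1/m)$ on $\zeta$. The complement of $\zeta$ contributes at most $m^2\cdot m^{-6}$ to $\mathbb EG_m^j$. Therefore $\mathbb E_\zeta M^{-j}=\mathbb EG_m^j+O(1/m)$. This proves Theorem 4.1. ∎

**Proof of Corollary 4.2.** The error $e_t=H^{1/2}(\beta_t-\beta^*)$ satisfies $e_{t+1}=(I-(1-\gamma)M_t^{-1})e_t$. Let $\zeta$ be the intersection of the $T$ events given by Theorem 4.1. The matrices $M_t$ remain independent given $\zeta$, and

$$\mathbb E_\zeta\big(I-(1-\gamma)M_t^{-1}\big)^2\preceq\big(1-2(1-\gamma)+(1-\gamma)+3K_\tau\varepsilon\big)I=(\gamma+3K_\tau\varepsilon)I .$$

Iterating over $t$ completes the proof. ∎
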